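\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\ber}[1]{\mathfrak{b}(#1)}
\newcommand{\gau}[1]{\mathfrak{g}(#1)}
\newcommand{\nuc}{\mathfrak{n}}
\newcommand{\ww}{\mathfrak{w}}
\newcommand{\af}{\mathfrak{a}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Two-Sided Chain Rule for Bernoulli Processes\\ and a Matching Theorem for Every Measure on the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
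\maketitle

\begin{abstract}
Let $T$ be any set of $n$-tuples of points in the unit square, and apply to it all $1$-Lipschitz functions bounded by one. We show that the Rademacher complexity of the image equals, up to universal constant factors, the complexity of $T$ plus the largest complexity of the Lipschitz class at a single element of $T$. We also identify the second term, to the same accuracy, with the value of a convex program. As a consequence, we determine the expected $1$-Wasserstein error of the empirical measure for every law on the square and every sample size $n$, both for one law and uniformly over a class of maps into the square, up to constant factors and an additive term of order $n^{-1/2}$.
\end{abstract}

\section{Introduction}

Expected suprema of Bernoulli processes, known in learning theory as Rademacher complexities, govern the rate of uniform convergence over a function class. A \emph{chain rule} estimates the complexity of a composite class through quantities attached to its two factors. The chain rules of \cite{maurer,GRS,TJJ,CR} are upper bounds, and they leave open how large the composite class really is. We answer this question when the outer class consists of all bounded Lipschitz functions of two variables. This is the critical dimension for that class: all scales can contribute, and entropy integrals give the wrong order even for a single configuration of points.

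Let $(\eps_i)$ be i.i.d.\ symmetric signs and let $(\xi_i)$ be i.i.d.\ standard Gaussian variables. For a bounded set $A\subset\R^m$, put
\[
\ber{A}:=\E\sup_{a\in A}\sum_{i=1}^m\eps_ia_i,\qquad
\gau{A}:=\E\sup_{a\in A}\sum_{i=1}^m\xi_ia_i .
\]
Let $\X=[0,1]^2$, and let $\F$ be the class of all $1$-Lipschitz functions $f:\R^2\to[-1,1]$. We view $T\subset\X^n$ as a subset of $\R^{2n}$. For $t=(t_1,\dots,t_n)\in\X^n$, write $f(t):=(f(t_i))_{i\le n}$, $\F(t):=\{f(t):f\in\F\}$ and $\F(T):=\bigcup_{t\in T}\F(t)$.

We use $|\cdot|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix and the area of a set. The operator norm is $\|\cdot\|$, the semidefinite order is $\preceq$, and $\avg{u}{Q}$ is the average of $u$ over $Q$. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and the letters $c,C$ refer to positive universal constants, unless stated otherwise.

\begin{theorem}\label{thm:chain}
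For every $n\ge1$ and every nonempty $T\subset\X^n$,
\[
\ber{\F(T)}\asymp\ber{T}+\sup_{t\in T}\ber{\F(t)} .
\]
\end{theorem}

Maurer \cite{maurer} proved a chain rule for Gaussian processes and general Lipschitz outer classes. Chu and Raginsky \cite{CR} carried it over to Bernoulli processes with the help of the Bednorz--Lata{\l}a theorem, at the price of an auxiliary index set. For the present class their bound reads $\ber{\F(T)}\lesssim\ber{T}+\sqrt n\log n$. Its one-dimensional version removed a logarithmic factor from a result of \cite{GRS}. The Gaussian chain rule of \cite{TJJ} measures the outer class on the worst element of $T$, as we do, but it loses a factor $\log n$. Theorem~\ref{thm:chain} has no auxiliary set and no logarithm, and it is sharp for each individual $T$.

The remaining term $\ber{\F(t)}$ is a random matching cost: color the points by the signs, and transport one color to the other. It ranges from order $\sqrt n$ to the order $\sqrt{n\log n}$ found by Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. To compute it for a given $t$, define
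\[
\nuc(t):=\sup\Big\{\sum_{i=1}^n\Phi_i(t_i)\ :\ \Phi=(\Phi_i)_{i\le n}:\R^2\to\R^n\text{ is $1$-Lipschitz and }|\Phi|\le1\Big\}.
\]
Equivalently, $\nuc(t)$ is the largest nuclear norm of a matrix $[\Phi(t_1),\dots,\Phi(t_n)]$. By Kirszbraun's theorem it is the value of a finite convex program: maximize the trace of a matrix whose columns satisfy $|v_i|\le1$ and $|v_i-v_{i'}|\le|t_i-t_{i'}|$.

\begin{theorem}\label{thm:nuc}
For every $n\ge1$ and every $t\in\X^n$,
\[
\ber{\F(t)}\le\nuc(t)\lesssim\ber{\F(t)} .
\]
For points in $[0,1]^k$, with $\F$ and $\nuc$ defined on $\R^k$, the same holds with an additional factor $C_k\sqrt{\log\log(n+2)}$ on the right, where $C_k$ depends only on $k$.
\end{theorem}

Let $\mu_n$ be the empirical measure of $n$ independent samples from an arbitrary law $\mu$ on $\X$, and let $W_1$ be the $1$-Wasserstein distance. We will deduce that
\begin{equation}\label{eq:W1}
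1+\sqrt n\,\E W_1(\mu_n,\mu)\ \asymp\ 1+\sup_{\substack{\Phi:\R^2\to\R^n\\ \Lip\Phi\le1}}\tr\big[(\Cov_\mu\Phi)^{1/2}\big].
\end{equation}
On the line, two-sided estimates for every law are known \cite{BLmem}. In the plane, the order $\sqrt{\log n/n}$ is attained by the uniform law \cite{AKT} and is an upper bound for all laws on $\X$ \cite{Tal92,BL}. There are also upper bounds adapted to $\mu$ \cite{FG,WB}, and exact asymptotics for uniform laws \cite{AST,AGGT}. We know of no earlier two-sided estimate that covers every law on the square.

\begin{remark}
By scaling, Theorem~\ref{thm:chain} applies to $L$-Lipschitz functions bounded by $LR$ on a disc of radius $R$, which is the setting of \cite[Theorem~2]{CR} in dimension two. We do not know whether it holds in dimension three or higher. Our constants are very large, and we have not tried to reduce them.
\end{remark}

Section~\ref{sec:prelim} lists the tools, and Section~\ref{sec:proofs} proves the two theorems. Section~\ref{sec:examples} derives \eqref{eq:W1} and its uniform version. The supporting lemmas are proved in Appendix~\ref{app}.

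\section{Preliminaries}\label{sec:prelim}

We use three facts about bounded sets $A\subset\R^m$ from \cite{Tal}.
\begin{itemize}
\item \emph{Generic chaining.} If the sets $Z_l\subset\R^m$, $l\ge l_*$, have at most $\exp(C4^l)$ points, then
\begin{equation}\label{eq:gc}
\gau{A}\lesssim2^{l_*}\sup_{a\in A}|a|+\sup_{a\in A}\sum_{l\ge l_*}2^l\dist(a,Z_l).
\end{equation}
\item \emph{Majorizing measures.} For each $l\ge0$ there is a partition of $A$ into at most $2^{4^l}$ cells such that, if $\Delta_l(a)$ is the diameter of the cell containing $a$, then
\begin{equation}\label{eq:mm}
\sup_{a\in A}\sum_{l\ge0}2^l\Delta_l(a)\lesssim\gau{A}.
\end{equation}
\item \emph{Sudakov's inequality.} For each $l$, at most $\exp(4^l)$ balls of radius $C2^{-l}\gau{A}$ cover $A$.
\end{itemize}
As in \cite{CR}, we pass from Gaussian variables to signs by the following result. See \cite{LZ} for a recent new proof.

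\begin{theorem}[Bednorz--Lata{\l}a \cite{BeLa}]\label{thm:BL}
Every bounded $T\subset\R^m$ satisfies $T\subset T_1+T_2$ for some sets with $\sup_{t\in T_1}\|t\|_{\ell^1}\lesssim\ber{T}$ and $\gau{T_2}\lesssim\ber{T}$.
\end{theorem}

Abbreviate $\ww(t):=\ber{\F(t)}$. Constant functions show that $\ww(t)\ge\sqrt{n/2}$.

\begin{lemma}\label{lem:bessel}
Let $Z_1,\dots,Z_n$ be orthonormal random variables. Let $u$ be a random function with $\E u(x)^2\le\eta^2$ and $\E(u(x)-u(y))^2\le\eta^2|x-y|^2$ for all $x,y$. Then $|\E\sum_iZ_iu(t_i)|\le\eta\,\nuc(t)$. In particular, $\ww(t)\le\nuc(t)$.
\end{lemma}
\begin{proof}
By Bessel's inequality, the map with coordinates $\Phi_i(x)=\E[Z_iu(x)]$ is $\eta$-Lipschitz and bounded by $\eta$. For the last claim, let $u\in\F$ maximize $\sum_i\eps_iu(t_i)$.
\end{proof}

Fix a smooth radial probability density $\varphi$ supported in the unit ball, and let $\varphi_s$ be its rescaling to radius $s$. The next lemma is a pointwise form of Lipschitz truncation \cite{AF}, a device used for matching lower bounds in \cite{AST,BL}.

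\begin{lemma}\label{lem:trunc}
Let $\psi=\sum_i\eps_i\psi_i$, where the $\psi_i:\R^k\to\R$ are deterministic Lipschitz functions that vanish outside $[-1,2]^k$. Suppose that $\sum_i|\nabla\psi_i|^2\le\sigma^2$ a.e.\ and $\sum_i\psi_i^2\le\sigma^2h^2$. Let $\lambda\ge\sigma$ and $0<s\le1/2$. There is a smooth function $\hat\psi$, determined by $\psi$, with $|\hat\psi|\le\lambda h$, $|\nabla\hat\psi|\le\lambda$ and $|\nabla^2\hat\psi|\le C\lambda/s$, such that $u=\hat\psi-\psi*\varphi_s$ satisfies
\[
\E|\nabla u(x)|^2+h^{-2}\E u(x)^2\le C\lambda^2\log(1/s)\,e^{-c\lambda^2/\sigma^2}\qquad\text{for all }x.
\]
Here $c$ and $C$ depend only on $k$.
\end{lemma}

Let $\D_l$, $l\geq 0$, be the nested partitions of $\X$ into dyadic squares of side $2^{-l}$. A square $Q$ has center $x_Q$, and $3Q$ is the concentric square with three times its side. Given $t\in\X^n$, put
\[
n_Q:=\#\{i:t_i\in Q\},\qquad\rho_Q:=\frac{n_Q}{|Q|},\qquad H_Q:=\sqrt{n_Q|Q|},\qquad H_l:=\sum_{Q\in\D_l}H_Q .
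\]

\begin{lemma}\label{lem:dyadic}
Let $R\subset\X$ be a dyadic square.
\begin{itemize}
\item[(a)] If disjoint dyadic squares $Q\subset R$ fill a proportion $\tau$ of $R$, then $\sum_QH_Q\le\sqrt\tau\,H_R$. In particular, $H_l$ is nonincreasing.
\item[(b)] If numbers $z_Q\ge0$ satisfy $\sum_{Q\subset P}z_Q|Q|\le\kappa|P|$ for all dyadic $P$, then $\sum_{Q\subset R}z_QH_Q\le2\kappa H_R$.
\item[(c)] For all $l\ge0$, we have $\sqrt{l+1}\,H_l\lesssim\nuc(t)$.
\end{itemize}
\end{lemma}

The number $H_l$ bounds what the single scale $2^{-l}$ can contribute to $\ww(t)$. Its monotonicity is the feature of the plane on which our proofs rest.

\section{Proofs of Main Results}\label{sec:proofs}

We group the scales into long blocks. For a Lipschitz map $\Phi$ and a square $Q$, a $2\times2$ matrix $\Gamma_Q$ records how much $\nabla\Phi$ oscillates on $Q$ during one block, and in which directions. The weighted sum $\af(\Phi,t)$ of the numbers $(\det\Gamma_Q)^{1/4}$ will control both $\sum_i\Phi_i(t_i)$ and the cost of chaining.

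The main step is to show that $\af(\Phi,t)$ is controlled by $\ww(t)$. As in \cite{AKT}, we build a Lipschitz function from random bumps, and we add a bump only where the slope leaves room for it. For a general configuration this room runs out and must be recovered. We recover it by viewing the function as living on the graph of $\Phi$. Each oscillation of $\nabla\Phi$ stretches the graph, and so lowers the slope measured along it.

\subsection{Blocks of scales}\label{sec:blocks}

Fix $t\in\X^n$ and a $1$-Lipschitz map $\Phi:\R^2\to\R^D$, and write $\nuc=\nuc(t)$. Blocks are indexed by $j\ge j_0$, where $j_0$ is a sufficiently large power of two. Constants do not depend on $j_0$ until we fix it in Section~\ref{sec:nuc}. Put $B_j:=\lceil j^{1/10}\rceil$, so that $2^{-B_j}$ decays faster than every power of $j$.

Let $\mathsf E_l$ denote averaging over the dyadic squares of side $2^{-l}$ in the whole plane. The $D\times2$ matrices $V_l:=\mathsf E_l\nabla\Phi$ form a martingale with $\|V_l\|\le1$ and $|V_l|^2\le2$. For a given $j$ and $Q\in\D_l$, let $\beta_Q^2:=\avg{|V_{l+B_j}-V_l|^2}{Q}$. Martingale differences are orthogonal, so Lemma~\ref{lem:dyadic}(b) applies to $\beta_Q^2$ with $\kappa=2B_j$. We can therefore choose an integer $l_j\in[j^{40},j^{40}+j^{39})$ with
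\begin{equation}\label{eq:pigeon}
\sum_{Q\in\D_{l_j}}H_Q\beta_Q^2\lesssim B_j\,j^{-39}H_{j^{40}} .
\end{equation}
Set
\[
\Q_j:=\D_{l_j},\qquad r_j:=2^{-l_j},\qquad L_j:=l_{j+1}-l_j\asymp j^{39},\qquad d_j:=V_{l_{j+1}}-V_{l_j}.
\]
Lemma~\ref{lem:dyadic}(c) gives $H_{l_j}\lesssim j^{-20}\nuc$. For a power of two $N\ge j_0$, the \emph{generation} $\Q^N$ is the union of the $\Q_j$ with $N\le j<2N$.

Let $Q\in\Q_j$. We call $Q$ \emph{flat} if $\beta_Q\le j^{-8}$. Its \emph{children} are the squares $Q'\in\Q_{j+1}$ contained in it. A child is \emph{inner} if $\dist(Q',Q^c)\ge2j^{-2}r_j$. It is \emph{regular} if it is inner and $\rho_{Q'}\le4\rho_Q$. An index $i$ is regular in block $j$ if $t_i$ lies in a regular child. When $j$ is understood, $\hat t_i$ is the center of the square of $\Q_{j+1}$ that contains $t_i$.

Let $p_Q$ be the proportion of irregular indices among those with $t_i\in Q$, and let $p_Q=0$ if $n_Q=0$. Define
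\begin{gather*}
\omega_Q:=\sqrt{L_j}\,H_Q,\qquad\gamma_Q^2:=\frac1{|Q|}\int_{3Q}|d_j|^2,\qquad e_Q:=\gamma_Q^2+p_Q+\frac1j,\\
\Sigma_j:=d_j^\top d_j\,\mathbf 1\{|d_j|\le j^{-1/4}\},\qquad\Gamma_Q:=\avg{\Sigma_j}{Q}+j^{-5/4}I,\\
G_Q:=\frac{\Gamma_Q}{\sqrt{\det\Gamma_Q}},\qquad\alpha_Q:=\avg{|d_jG_Q^{-1/2}|^{4/3}}{Q}^{3/4}.
\end{gather*}
Note that $\|\Gamma_Q\|\le\min\{e_Q,2j^{-1/2}\}$, $\det G_Q=1$ and $\|G_Q\|\le j/2$.

\begin{lemma}\label{lem:blocks}
The following hold for all generations $\Q^N$ and all $j\ge j_0$.
\begin{itemize}
\item[(a)] $\sum_{Q\in\Q^N}\omega_Qe_Q\lesssim N^{39/2}H_{l_N}\lesssim N^{-1/2}\nuc$.
\item[(b)] The squares of $\Q_j$ that are not flat satisfy $\sum\omega_Q\lesssim j^{-20}\nuc$. On a flat $Q\in\Q_j$,
\[
|\Phi(x)-\Phi(x_Q)-V_{l_j}(x_Q)(x-x_Q)|\lesssim j^{-4}r_j .
\]
\item[(c)] $\alpha_Q\lesssim(\det\Gamma_Q)^{1/4}+j^{7/16}e_Q$ for $Q\in\Q_j$.
\end{itemize}
\end{lemma}

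Part (b) is an instance of the principle that a Lipschitz map is nearly affine at most locations and scales \cite{Dor}. Our central quantity is
\[
\af(\Phi,t):=\sum_{j\ge j_0}\sum_{Q\in\Q_j}\omega_Q(\det\Gamma_Q)^{1/4}.
\]
Summing (a) and (c) over the generations gives
\begin{equation}\label{eq:alpha}
\sum_{j\ge j_0}\sum_{Q\in\Q_j}\omega_Q\big(\alpha_Q+j^{7/16}e_Q\big)\lesssim\af(\Phi,t)+j_0^{-1/16}\nuc .
\end{equation}

Within block $j$ we work between the scales $s_j:=jr_{j+1}$ and $S_j:=j^{-5}r_j$, so that $\log(S_j/s_j)\asymp L_j$. For a positive definite $G$ with $\det G=1$, write $|x|_G:=|G^{1/2}x|$. If $\|G\|\le j$, then $|y-x_{Q'}|_G\le s_j$ for $y\in Q'\in\Q_{j+1}$. Hence, for every nonincreasing $\phi\ge0$ and every $x$,
\begin{equation}\label{eq:sum}
\sum_{Q'\in\Q_{j+1}}|Q'|\,\phi\big(|x-x_{Q'}|_G\vee s_j\big)\le\int_{\R^2}\phi\Big(\frac{|y|\vee s_j}2\Big)dy .
\end{equation}
The right side is $O(L_j)$ for $\phi(z)=z^{-2}\mathbf 1\{z\le S_j\}$. It is $O(S_j^2)$ for $\phi(z)=\log_+(S_j/z)$ and for its square. A regular child of $Q$ holds at most $4\rho_Q|Q'|$ points. So \eqref{eq:sum}, multiplied by $4\rho_Q$, also bounds the corresponding sum over the regular indices in $Q$.

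\subsection{Turning oscillation into correlation}

\begin{proposition}\label{prop:key}
For every $t\in\X^n$, every $D$ and every $1$-Lipschitz $\Phi:\R^2\to\R^D$,
\[
\af(\Phi,t)\lesssim\ww(t)+j_0^{-1/16}\nuc(t).
\]
\end{proposition}

\begin{proof}
Let $\Xi(x):=(x,\Phi(x))\in\R^{2+D}$. Let $P_j(x)$ be the orthogonal projection onto the plane $\{(v,V_{l_j}(x)v):v\in\R^2\}$, and let $P_j^\perp:=I-P_j$. These are constant on the squares of $\Q_j$. For a $2\times2$ matrix $\Gamma$, write $\overline\Gamma:=\Gamma\oplus0$, acting on $\R^{2+D}$. The recovery of room is expressed by
\begin{equation}\label{eq:dissip}
P_{j+1}\big(\kappa P_j+\overline{\Sigma_j}\big)P_{j+1}\preceq\kappa P_{j+1}\qquad\text{for }\kappa\ge2 .
\end{equation}
To see this, take $y=(v,V_{l_{j+1}}v)$. Since $\|V_{l_j}\|\le1$,
\[
|P_j^\perp y|^2=\min_{z\in\R^2}\big(|z|^2+|d_jv+V_{l_j}z|^2\big)\ge\tfrac12|d_jv|^2\ge\tfrac12\,y^\top\overline{\Sigma_j}\,y .
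\]

\emph{Step 1: active squares.} In generation $\Q^N$, define symmetric matrix fields by
\[
M_N:=0,\qquad M_{j+1}:=P_{j+1}\big(M_j+\overline{Y_j}\big)P_{j+1},\qquad Y_j:=\mathsf E_{l_j}\Sigma_j-\Sigma_j .
\]
The field $M_j$ is constant on the squares of $\Q_j$. A square $Q\in\Q_j$ of this generation has a chain of ancestors $Q_N\supset\dots\supset Q_j=Q$. We call $Q$ \emph{active} if all these squares are flat, each is an inner child of the preceding one, and $|M_m|\le N^{-1/8}$ on $Q_m$ for $N\le m\le j$.

Fix $R\in\Q_N$, equipped with normalized area. Since $|M_{j+1}|\le|M_j+\overline{Y_j}|$ and $\mathsf E_{l_j}Y_j=0$, the process $|M_j|^2-\sum_{N\le m<j}|Y_m|^2$ is a supermartingale. Also,
\[
\sum_j\avg{|Y_j|^2}{R}\le N^{-1/2}\sum_j\avg{|d_j|^2}{R}\le2N^{-1/2}.
\]
By optional stopping, $\max_j|M_j|>N^{-1/8}$ on a proportion at most $2N^{-1/4}$ of $R$. The children that are not inner fill a total proportion $O(N\cdot N^{-2})$.

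Apply Lemma~\ref{lem:dyadic}(a) in each of the $N$ blocks, and use Lemma~\ref{lem:blocks}(b) for the squares with an ancestor that is not flat. The inactive squares of $\Q^N$ then satisfy
\[
\sum\omega_Q\lesssim N\cdot N^{-1/8}\cdot N^{-1/2}\nuc+N^{-18}\nuc\lesssim N^{3/8}\nuc .
\]
As $(\det\Gamma_Q)^{1/4}\le\sqrt{e_Q}$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:blocks}(a) give
\begin{equation}\label{eq:inactive}
\sum_{Q\in\Q^N\text{ inactive}}\omega_Q(\det\Gamma_Q)^{1/4}\lesssim N^{-1/16}\nuc .
\end{equation}

\emph{Step 2: the bumps.} Let $\bar\eps_Q$ be the mean of the signs $\eps_i$ with $t_i\in Q$. Let $\mathcal G_j$ be the $\sigma$-algebra generated by these means for $Q\in\Q_j$. Then $\mathcal G_j\subset\mathcal G_{j+1}$, and given $\mathcal G_j$ the signs in each $Q\in\Q_j$ are exchangeable. For an active $Q\in\Q_j$ that contains a regular index, put
\[
\Lambda_Q(x):=\log_+\frac{S_j}{|x|_{G_Q}\vee s_j},\qquad a_Q:=c_0\frac{(\det\Gamma_Q)^{1/4}}{\sqrt{\rho_QL_j}},
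\]
where $c_0>0$ is a small universal constant. Summing over such $Q$, define
\[
\psi_j(x):=\sum_Qa_Q\sum_{\substack{i\text{ regular}\\t_i\in Q}}(\eps_i-\bar\eps_Q)\,\Lambda_Q(x-\hat t_i),\qquad\psi_j^*:=\psi_j*\varphi_{r_{j+1}} .
\]
Both functions are $\mathcal G_{j+1}$-measurable and have mean zero given $\mathcal G_j$. Let $\chi_Q(x):=\min\{1,j^2\dist(x,Q^c)/r_j\}$, and call $\{\chi_Q=1\}$ the \emph{core} of $Q$. In both functions, the term belonging to $Q$ is supported in the core of $Q$.

We have $|\nabla\Lambda_Q(x)\cdot v|\le|v|_{G_Q}/|x|_{G_Q}$ when $s_j<|x|_{G_Q}<S_j$, and the gradient vanishes a.e.\ elsewhere. Centering the signs only decreases variances. So \eqref{eq:sum} gives, for $c_0$ small enough and a.e.\ $x$ in an active $Q$,
\begin{equation}\label{eq:cov}
\E\big[\nabla\psi_j(x)\nabla\psi_j(x)^\top\big]\preceq Ca_Q^2\rho_QL_jG_Q\preceq\tfrac1{100}\Gamma_Q,\qquad\E\psi_j(x)^2\le j^{-1/2}S_j^2 .
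\end{equation}
By Jensen's inequality, the same bounds hold for $\psi_j^*$ at every $x\in Q$.

Apply Lemma~\ref{lem:trunc} with $\sigma=j^{-1/4}$, $h=S_j$, $\lambda=1/4$ and $s=r_{j+1}$. We obtain a $\mathcal G_{j+1}$-measurable function $\hat\psi_j=\psi_j^*+u_j$ such that
\begin{equation}\label{eq:hat}
|\hat\psi_j|\le S_j,\quad|\nabla\hat\psi_j|\le\tfrac14,\quad|\nabla^2\hat\psi_j|\lesssim r_{j+1}^{-1},\quad\E|\nabla u_j(x)|^2+S_j^{-2}\E u_j(x)^2\le j^{-6}.
\end{equation}

\emph{Step 3: a random Lipschitz function.} We build a function $f$ together with a field $\theta:\R^2\to\R^{2+D}$ that tracks its slope. Start from $f=0$ and $\theta_{j_0}^-=0$, and stop at the end of an arbitrary generation. In block $j$, let $\chi_j$ be the sum of $\chi_Q$ over the flat $Q\in\Q_j$. First \emph{project}: set
\[
\theta_j:=\theta_j^--\chi_jP_j^\perp\theta_j^-,\qquad\text{and add to $f$ the function }\ \pi_j:=-\sum_{Q\text{ flat}}\chi_Q\,\theta_j^-\cdot P_j^\perp\big(\Xi-\Xi(x_Q)\big).
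\]
Then \emph{inject}: with $\zeta_j:=\min\{1,(3-4|\theta_j|)_+\}$, set
\[
\theta_{j+1}^-:=\theta_j+\zeta_j\,(\nabla\hat\psi_j,0),\qquad\text{and add to $f$ the function }\ \zeta_j\hat\psi_j .
\]
By induction, $\theta_j^-$, $\theta_j$, $\zeta_j$ and $\pi_j$ are $\mathcal G_j$-measurable. Both fields have norm at most one, because $\zeta_j=0$ where $|\theta_j|\ge3/4$. Moreover,
\[
\Lip\theta_j\le\Lip\theta_j^-+j^2/r_j,\qquad\Lip\theta_{j+1}^-\le2\Lip\theta_j+C/r_{j+1}.
\]
It follows that $\Lip\theta_j^-\le j^2/r_j$ and $\Lip\zeta_j\le8j^2/r_j$ for all $j$.

On a flat square, Lemma~\ref{lem:blocks}(b) gives $|P_j^\perp(\Xi-\Xi(x_Q))|\lesssim j^{-4}r_j$. Hence $|\pi_j|\lesssim j^{-4}r_j$. The product rule now shows that, almost everywhere,
\[
\nabla\pi_j=\nabla\Xi^\top(\theta_j-\theta_j^-)+O(j^{-2}),\qquad
\nabla(\zeta_j\hat\psi_j)=\nabla\Xi^\top(\theta_{j+1}^--\theta_j)+O(j^{-3}).
\]
The main terms telescope, and $\|\nabla\Xi\|\le\sqrt2$. Thus $|f|$ and $\Lip f$ are bounded by a universal constant for every choice of signs, and
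\begin{equation}\label{eq:test}
\E\sum_i\eps_if(t_i)\lesssim\ww(t).
\end{equation}

\emph{Step 4: room remains.} Fix $x\in\X$. Let $\Theta_j:=100\,\E[\theta_j(x)\theta_j(x)^\top]$, and define $\Theta_j^-$ in the same way. We claim that $\|\Theta_j\|\le3$ for all $j$.

Consider generation $\Q^N$, and suppose that $\|\Theta_N^-\|\le\kappa$ with $\kappa\ge2$. The blocks of this generation in which $x$ lies in the core of an active square form an interval $N\le j\le j^*$. We put $j^*=N-1$ if there are none. Since $\E[\nabla\psi_j^*\mid\mathcal G_j]=0$, the bounds \eqref{eq:cov} and \eqref{eq:hat} give
\[
\Theta_{j+1}^-\preceq\Theta_j+\mathbf 1\{j\le j^*\}\,\overline{\Gamma_Q}+j^{-2}I,\qquad\text{where }x\in Q\in\Q_j .
\]
Projection never increases the norm of $\Theta_j^-$, and $\Theta_j=P_j\Theta_j^-P_j$ for $j\le j^*$. Write $\Gamma_Q=\Sigma_j+Y_j+j^{-5/4}I$ and use \eqref{eq:dissip}. By induction,
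\[
\Theta_j\preceq\Big(\kappa+2\sum_{N\le m<j}m^{-5/4}\Big)P_j+M_j\qquad\text{for }N\le j\le j^* .
\]
Here $|M_j|\le N^{-1/8}$. The injection in block $j^*$ adds at most $3N^{-1/2}$ to the norm, and each later block $j$ adds at most $j^{-2}$. So all matrices of this generation, and also $\Theta_{2N}^-$, have norm at most $\kappa+CN^{-1/8}$. Start from $\kappa=2$ and sum over the generations. This proves the claim when $j_0$ is large.

Now let $i$ be a regular index in an active $Q\in\Q_j$. Then $\theta_j(t_i)$ lies in the two-dimensional range of $P_j$, so $\E|\theta_j(t_i)|^2\le6/100$. By Chebyshev's inequality,
\begin{equation}\label{eq:room}
\mathbf P\{\zeta_j(t_i)=1\}\ge3/4 .
\end{equation}

\emph{Step 5: correlation with the signs.} As $\pi_j$ is $\mathcal G_j$-measurable,
\[
\Big|\E\sum_i\eps_i\pi_j(t_i)\Big|\lesssim r_j\sum_{Q\in\Q_j}\E|n_Q\bar\eps_Q|\le H_{l_j}\lesssim j^{-20}\nuc .
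\]
By \eqref{eq:hat} and the bound on $\Lip\zeta_j$, Lemma~\ref{lem:bessel} applies to $\zeta_ju_j$ with $\eta=Cj^{-3}$. So this function contributes $O(j^{-3}\nuc)$.

It remains to consider $\zeta_j\psi_j^*$. Let $Q\in\Q_j$ be active and contain a regular index. The latter forces $n_Q\ge4^{L_j-1}\geq 4$. For $t_i,t_{i'}\in Q$, exchangeability gives
\[
\E[\eps_i(\eps_{i'}-\bar\eps_Q)\mid\mathcal G_j]=v_Q\Big(\mathbf 1\{i=i'\}-\frac1{n_Q}\Big),\qquad v_Q:=\frac{n_Q}{n_Q-1}(1-\bar\eps_Q^2)\le2 .
\]
The mollified bump $\Lambda_Q*\varphi_{r_{j+1}}$ equals $\log(S_j/s_j)$ at $t_i-\hat t_i$. By \eqref{eq:sum}, its values at $t_i-\hat t_{i'}$ add up to $O(j^{-10}n_Q)$ over the regular $i'$. For regular $i$, \eqref{eq:room} gives $\E[v_Q\zeta_j(t_i)]\ge3/4-1/n_Q\ge1/2$. Therefore
\[
\E\sum_{t_i\in Q}\eps_i\zeta_j(t_i)\psi_j^*(t_i)\ge a_Qn_Q\Big(\frac{1-p_Q}2\log\frac{S_j}{s_j}-Cj^{-10}\Big)\ge c\,\omega_Q(\det\Gamma_Q)^{1/4}-C\omega_Qe_Q .
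\]
On all other squares $\psi_j^*$ vanishes. The final lower bound is still true for an active square with no regular index, since then $p_Q=1$ or $\omega_Q=0$. Add up these estimates and apply \eqref{eq:test}, \eqref{eq:inactive} and Lemma~\ref{lem:blocks}(a). Letting the number of generations grow completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nuc}}\label{sec:nuc}

Both theorems use the following representation. For $\det G=1$ and $0<s\le S/2$, let
\[
\varphi_s^G(x):=\varphi_s(G^{1/2}x),\qquad K_{s,S}^G(x):=x\int_s^S\varphi_\sigma^G(x)\frac{d\sigma}\sigma .
\]
Differentiating $u*\varphi_\sigma^G$ in $\sigma$ shows that every Lipschitz $u$ satisfies
\begin{equation}\label{eq:rep}
u*\varphi_s^G(z)=u*\varphi_S^G(z)-\int K_{s,S}^G(x-z)\cdot\nabla u(x)\,dx .
\end{equation}
The kernel $K=K_{s,S}^G$ is odd, vanishes for $|x|_G>S$, and obeys
\begin{equation}\label{eq:ker}
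|K(x)|_G\lesssim(|x|_G\vee s)^{-1},\qquad|\nabla K(x)|\lesssim\|G\|\,(|x|_G\vee s)^{-2}.
\end{equation}

Let $\Phi$ be admissible in the definition of $\nuc(t)$, and form its blocks. For $t_i\in Q\in\Q_j$, take $G=G_Q$ if $i$ is regular in block $j$, and $G=I$ otherwise. Put
\[
A_{ij}:=\Phi_i*\varphi_{S_j}^G(\hat t_i),\qquad A_{ij}':=\Phi_i*\varphi_{s_j}^G(\hat t_i),\qquad K_i:=K_{s_j,S_j}^G(\cdot-\hat t_i).
\]
Then $\sum_i\Phi_i(t_i)=\mathtt U_1+\mathtt U_2+\mathtt U_3$, where
\[
\mathtt U_1:=\sum_iA_{ij_0},\qquad\mathtt U_2:=\sum_{j\ge j_0}\sum_i(A_{i,j+1}-A_{ij}'),\qquad\mathtt U_3:=\sum_{j\ge j_0}\sum_i(A_{ij}'-A_{ij}).
\]

The densities in $\mathtt U_1$ are supported in $[-1,2]^2$ and bounded in terms of $j_0$. Since $\sum_i|\Phi_i|\le\sqrt n$, we get $\mathtt U_1\le C(j_0)\sqrt n$.

For $\mathtt U_2$, consider the indices with $t_i\in Q'\in\Q_{j+1}$. Both densities are $O(j^{10}r_{j+1}^{-2})$ and are supported within distance $j^2r_{j+1}$ of $x_{Q'}$. We may replace $\Phi$ by $\Phi-\Phi(x_{Q'})$, whose norm there is at most $j^2r_{j+1}$. These indices thus contribute $O(j^{16}H_{Q'})$. Hence $\mathtt U_2\lesssim\sum_jj^{-4}\nuc\lesssim j_0^{-3}\nuc$.

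For $\mathtt U_3$, use \eqref{eq:rep} and split $\nabla\Phi=V_{l_j}+d_j+(\nabla\Phi-V_{l_{j+1}})$. The kernel $K_i$ is supported in $3Q$, and in $Q$ if $i$ is regular. By \eqref{eq:ker} and the Poincar\'e inequality on squares,
\[
\|\mathsf E_{l_j}K_i\|_{L^2}\le r_j^{-1}\|K_i\|_{L^1}\lesssim1,\qquad\|K_i-\mathsf E_{l_{j+1}}K_i\|_{L^2}\lesssim r_{j+1}\|\nabla K_i\|_{L^2}\lesssim1 .
\]
By Cauchy--Schwarz, the first and third parts of $\nabla\Phi$ contribute $O(H_Q)$ for each $Q$, and so $O(j^{-20}\nuc)$ in block $j$. In the term with $d_j$, the irregular indices of $Q$ contribute at most
\[
C\sqrt{p_Qn_QL_j}\,\|d_j\|_{L^2(3Q)}=C\omega_Q\gamma_Q\sqrt{p_Q}\lesssim\omega_Qe_Q .
\]
By \eqref{eq:ker} and \eqref{eq:sum}, the regular indices contribute at most
\[
\int_Q\Big(\sum_{i\text{ regular}}|K_i|_{G_Q}^2\Big)^{1/2}|d_jG_Q^{-1/2}|\lesssim\sqrt{\rho_QL_j}\,|Q|\,\alpha_Q=\omega_Q\alpha_Q .
\]
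With \eqref{eq:alpha}, we conclude that
\begin{equation}\label{eq:U}
\sum_i\Phi_i(t_i)\le C\af(\Phi,t)+Cj_0^{-1/16}\nuc+C(j_0)\sqrt n .
\end{equation}
Proposition~\ref{prop:key} now gives $\nuc\le C\ww(t)+Cj_0^{-1/16}\nuc+C(j_0)\sqrt n$. We fix $j_0$, once and for all, so that the coefficient of $\nuc$ here and in \eqref{eq:U} is at most $1/2$. Since $\nuc\le n$ is finite and $\sqrt n\lesssim\ww(t)$, this yields $\nuc\lesssim\ww(t)$. The reverse inequality is in Lemma~\ref{lem:bessel}, which holds in every dimension.

In dimension $k$, multiply an admissible $\Phi$ by $(1-\dist(x,[0,1]^k))_+$. The product is $2$-Lipschitz and has the same values at the $t_i$. Apply Lemma~\ref{lem:trunc} to $\psi=\sum_i\eps_i\Phi_i$ with $\sigma=2\sqrt k$, $h=1$, $s=1/(2n)$ and $\lambda=C_k\sqrt{\log\log(n+2)}$. For $C_k$ large, Lemma~\ref{lem:bessel} applies to the error with $\eta=1/2$. Hence
\[
\lambda\,\ww(t)\ge\E\sum_i\eps_i\hat\psi(t_i)\ge\sum_i\Phi_i(t_i)-1-\tfrac12\nuc(t).
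\]
Taking the supremum over $\Phi$ finishes the proof.\qed

\begin{remark}
Since $(\det\Gamma_Q)^{1/4}\le\sqrt j\,e_Q$, Lemmas~\ref{lem:dyadic}(c) and~\ref{lem:blocks}(a) and the bound \eqref{eq:U} also give the explicit estimates
\[
\sup_{m\ge0}2^{m/2}H_{2^m}\lesssim\ber{\F(t)}\lesssim\sum_{m\ge0}2^{m/2}H_{2^m}\qquad\text{for }t\in\X^n.
\]
\end{remark}

\subsection{Proof of Theorem~\ref{thm:chain}}

Clearly $\ber{\F(T)}\ge\sup_{t\in T}\ww(t)$. The two coordinate functions on $\X$ extend to members of $\F$, so $\ber{T}\le2\ber{\F(T)}$. This proves the lower bound.

For the upper bound it is enough to show that every nonempty $T\subset\X^n$ satisfies
\begin{equation}\label{eq:gauss}
\gau{\F(T)}\lesssim\gau{T}+\sup_{t\in T}\ww(t).
\end{equation}
Indeed, decompose each $t\in T$ by Theorem~\ref{thm:BL}, and clip the coordinates of its $T_2$-part to $[0,1]$. This gives $t'\in\X^n$ with $\sum_i|t_i-t_i'|\lesssim\ber{T}$. By Gaussian comparison, the set $T'$ of these points has $\gau{T'}\lesssim\ber{T}$. Also, $\ww(t')\le\ww(t)+C\ber{T}$ and $\ber{\F(T)}\lesssim\ber{T}+\gau{\F(T')}$. So the theorem follows from \eqref{eq:gauss} for $T'$.

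\medskip\emph{Reduction to labels.} Let $l_*:=2j_0^{40}$. For each $l\ge l_*$ we will attach to every pair $(f,t)\in\F\times T$ a \emph{label} and a radius $\delta_l(f,t)$ with three properties.
\begin{itemize}
\item[(L1)] At level $l$ there are at most $\exp(C4^l)$ labels.
\item[(L2)] Fix $(f^*,t^*)$, and let $(f,t)$ range over the pairs with the same label. The vectors $f(t^*)$ are covered by $\exp(4^l)$ balls of radius $\delta_l(f^*,t^*)$.
\item[(L3)] For every pair, $\sum_{l\ge l_*}2^l\delta_l(f,t)\lesssim\ww(t)$.
\end{itemize}
Given this, refine the labels by the partition of $T$ from \eqref{eq:mm}. In each class choose a pair $(f^*,t^*)$ that minimizes $\delta_l$ up to $4^{-l}$. Let $Z_l$ consist of the centers that (L2) provides for these pairs. Since $|f(t)-f(t^*)|\le|t-t^*|$,
\[
\dist(f(t),Z_l)\le\Delta_l(t)+\delta_l(f,t)+4^{-l}.
\]
Now \eqref{eq:gc}, \eqref{eq:mm} and (L3) give \eqref{eq:gauss}.

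\medskip\emph{The labels.} For each pair $(f,t)$, form the blocks of Section~\ref{sec:blocks} with $\Phi=f$. Given $l$, let $l_j\le l<l_{j+1}$ and write $B=B_j$. Call $l$ \emph{interior} if $l_j+3B\le l\le l_{j+1}-3B$. The label always records:
\begin{itemize}
\item[(i)] the integers $j$, $l_j$ and $l_{j+1}$;
\item[(ii)] on $[-1,2]^2$, the function $f*\varphi_{2^{B-l}}$ to uniform accuracy $2^{-l-B}$, and the field $V_{l-B}$ to uniform accuracy $4^{-B}$.
\end{itemize}
Functions with $C^2$ norm at most $M$ on this square have uniform $\eta$-entropy $O(M/\eta)$ \cite[Theorem~2.7.1]{VW}. Here $M\lesssim2^{l-B}$, so the first part of (ii) has $\exp(O(4^l))$ values. The second part has $\exp(O(B4^{l-B}))$ values. If $l$ is interior, the label also records, for every $Q\in\Q_j$:
\begin{itemize}
\item[(iii)] the numbers $n_Q/n$, $\alpha_Q$ and $y_{Q,l}:=|Q|^{-1/2}\|V_{l+B}-V_{l-B}\|_{L^2(3Q)}$, each rounded up to a multiple of $16^{-l_j}$;
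\item[(iv)] a matrix $\tilde G_Q$ with $\|\tilde G_Q-G_Q\|\le1/j$, taken from a fixed net of size $j^{O(1)}$ in $\{G\succ0:\det G=1,\ \|G\|\le j/2\}$. The choice does not depend on $l$, and $G_Q/2\preceq\tilde G_Q\preceq2G_Q$.
\end{itemize}
These entries have $\exp(O(l_j4^{l_j}))\le\exp(C4^l)$ values. We mark quantities computed from the rounded values with a tilde.

For the last entry, let $\mathcal V$ be the set of row vector fields $d$ on $\X$ with $\avg{|d\tilde G_Q^{-1/2}|^{4/3}}{Q}^{3/4}\le2\tilde\alpha_Q$ for all $Q\in\Q_j$. It contains $d_j$. Define a linear map $\mathcal K$, with one coordinate for each inner child $Q'$ of each $Q\in\Q_j$, by
\[
(\mathcal Kd)_{Q'}:=\sqrt{\tilde\rho_Q|Q'|}\int K_{Q'}\cdot d,\qquad K_{Q'}:=K_{s_j,S_j}^{\tilde G_Q}(\cdot-x_{Q'}).
\]
The Gaussian field $J=\sum_{Q'}\xi_{Q'}\sqrt{\tilde\rho_Q|Q'|}\,K_{Q'}$ satisfies $\E|J(x)|_{\tilde G_Q}^2\lesssim\tilde\rho_QL_j$ on $Q$, by \eqref{eq:ker} and \eqref{eq:sum}. Its fourth moment is at most a constant times the square of this bound. H\"older's inequality with exponents $4$ and $4/3$ gives
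\begin{equation}\label{eq:KV}
\gau{\mathcal{KV}}\lesssim\sum_{Q\in\Q_j}|Q|\sqrt{\tilde\rho_QL_j}\,\tilde\alpha_Q\lesssim\sum_{Q\in\Q_j}\omega_Q\alpha_Q+j^{20}2^{-l_j}\sqrt n .
\end{equation}
For each possible set $\mathcal{KV}$, fix partitions as in \eqref{eq:mm}. At an interior level $l$ the label finally records:
\begin{itemize}
\item[(v)] the cell of the $l$th partition of $\mathcal{KV}$ that contains $\mathcal Kd_j$.
\end{itemize}
This establishes (L1). The set $\mathcal{KV}$ is determined by the label. For a fixed pair $(f,t)$, it is the same at all interior levels of a block.

\medskip\emph{Verification of (L2).} Let $(f,t)$ have the same label as $(f^*,t^*)$, and put $u=f-f^*$. From here on, $d_j$, $H_Q$, $p_Q$, regularity and so on refer to $(f^*,t^*)$.

Apply \eqref{eq:rep} with $K=K^I_{2^{-l-B},\,2^{B-l}}$. We have $\|K\|_{L^1}\lesssim2^{B-l}$ and $\|\nabla K\|_{L^1}+\|K\|_{L^2}^2\lesssim B$. By (ii) and the Poincar\'e inequality, every index $i$ satisfies
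\begin{equation}\label{eq:band}
u(t_i^*)=-\int K(\cdot-t_i^*)\cdot(\mathsf E_{l+B}-\mathsf E_{l-B})\nabla u+O(B2^{-l-B}).
\end{equation}
Let $I$ be a set of indices, and group them by the squares $P$ of a dyadic partition with side at least $2^{B-l}$. As $u$ varies, the vectors formed by the integrals in \eqref{eq:band} for $i\in I$ have Gaussian complexity at most
\begin{equation}\label{eq:sud}
C\sum_P\sqrt{B\,\#\{i\in I:t_i^*\in P\}}\ \sup_u\|(\mathsf E_{l+B}-\mathsf E_{l-B})\nabla u\|_{L^2(3P)},
\end{equation}
by Cauchy--Schwarz. If $l$ is not interior, take all indices and $P\in\D_{l-B}$. By Sudakov's inequality, (L2) holds with
\begin{equation}\label{eq:d1}
2^l\delta_l:=C\sqrt B\,H_{l-B}+CB2^{-B}\sqrt n .
\end{equation}

Now let $l$ be interior. For the irregular indices, take $P\in\Q_j$ in \eqref{eq:sud}. By (iii), the result is at most $C\sqrt B\sum_QH_Q\sqrt{p_Q}\,\tilde y_{Q,l}$.

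For a regular index $i$, with $t_i^*$ in the child $Q'$ of $Q$, we claim that
\begin{equation}\label{eq:reg}
u(t_i^*)=-\int K_{Q'}\cdot(\mathsf E_{l_{j+1}}-\mathsf E_{l_j})\nabla u+O(j^{40}2^{-l-B}).
\end{equation}
Use \eqref{eq:rep} at $z=x_{Q'}$ with $G=\tilde G_Q$, and recall that $r_{j+1}\le2^{-l-3B}$. The left side of \eqref{eq:rep} is $u(t_i^*)+O(j^2r_{j+1})$. The part $\mathsf E_{l_j}\nabla u$ contributes nothing, since $K_{Q'}$ has integral zero and is supported in $Q$. The part $\nabla u-\mathsf E_{l_{j+1}}\nabla u$ contributes $O(r_{j+1}\|\nabla K_{Q'}\|_{L^1})=O(jL_jr_{j+1})$. Finally, $v=u*\varphi_{S_j}^G$ satisfies $|\nabla^2v|\lesssim j^62^{l_j}$. As $\varphi$ is even and $l\ge l_j+3B$,
\[
|v-v*\varphi_{2^{B-l}}|\lesssim j^62^{l_j}4^{B-l}\le j^62^{-l-B},
\]
while $|v*\varphi_{2^{B-l}}|\lesssim2^{-l-B}$ on $\X$ by (ii). This proves \eqref{eq:reg}.

A regular child holds at most $4\tilde\rho_Q|Q'|$ points. By (v), the vector of the integrals in \eqref{eq:reg} therefore has norm at most $2\Delta_l(\mathcal Kd_j)$. Applying Sudakov's inequality to the irregular coordinates, we obtain (L2) with
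\begin{equation}\label{eq:d2}
2^l\delta_l:=2^{l+1}\Delta_l(\mathcal Kd_j)+C\sqrt B\sum_{Q\in\Q_j}H_Q\sqrt{p_Q}\,\tilde y_{Q,l}+Cj^{40}2^{-B}\sqrt n .
\end{equation}

\emph{Verification of (L3).} Block $j$ has $O(j^{39})$ levels. So the last terms of \eqref{eq:d1} and \eqref{eq:d2}, together with all rounding errors, add up to $O(\sqrt n)$ over all levels. At most $6B$ levels of block $j$ are not interior. By Lemma~\ref{lem:dyadic}(c), their first terms add up to $O(B^{3/2}j^{-20}\nuc)$.

Over the interior levels of block $j$, the first term of \eqref{eq:d2} sums to $O(\gau{\mathcal{KV}})$ by \eqref{eq:mm}, and this is bounded in \eqref{eq:KV}. For the second term, orthogonality of martingale differences on $3Q$ gives $\sum_ly_{Q,l}^2\le2B\gamma_Q^2$. Hence
\[
\sqrt B\,H_Q\sqrt{p_Q}\sum_ly_{Q,l}\lesssim B\,\omega_Q\gamma_Q\sqrt{p_Q}\lesssim j^{7/16}\omega_Qe_Q .
\]
By \eqref{eq:alpha}, Proposition~\ref{prop:key} and Theorem~\ref{thm:nuc},
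\[
\sum_{l\ge l_*}2^l\delta_l(f^*,t^*)\lesssim\af(f^*,t^*)+\nuc(t^*)+\sqrt n\lesssim\ww(t^*).
\]
This is (L3), and the theorem is proved.\qed

\section{Examples}\label{sec:examples}

We apply the theorems to empirical measures. For laws on $\X$, Kantorovich duality gives $W_1(\mu,\nu)=\sup_{f\in\F}\int f\,d(\mu-\nu)$. If $X=(X_1,\dots,X_n)$ is an i.i.d.\ sample from $\mu$, the symmetrization and desymmetrization inequalities \cite[Section~2.3]{VW} give
\begin{equation}\label{eq:sym}
\sqrt n+n\,\E W_1(\mu_n,\mu)\asymp\E\ww(X).
\end{equation}

\begin{proposition}
The estimate \eqref{eq:W1} holds for every Borel probability measure $\mu$ on $\X$ and every $n\ge1$. In particular, $\E W_1(\mu_n,\mu)=O(n^{-1/2})$, with a constant depending on $\mu$, if and only if $\tr[(\Cov_\mu\Phi)^{1/2}]$ is bounded over all $1$-Lipschitz maps $\Phi$ into Euclidean spaces.
\end{proposition}

\begin{proof}
Let $\Pi:[0,1]\to\X$ be a surjective Peano curve with $|\Pi(a)-\Pi(a')|^2\lesssim|a-a'|$. Lift $\mu$ to $[0,1]$, and let $q$ be the quantile function of the lift. We may take $X_i=\Pi(q(U_i))$ with independent uniform $U_i$. Divide $(0,1)$ into $n$ equal intervals $I_m$, and let $x_m$ be the image under $\Pi\circ q$ of the midpoint of $I_m$. Put $X_i'=x_m$ when $U_i\in I_m$. Since $q$ is monotone, $\E|X_i-X_i'|^2\lesssim1/n$. Hence $\E\ww(X)=\E\ww(X')+O(\sqrt n)$.

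The variables $Z_m=\sum_i\eps_i\mathbf 1\{U_i\in I_m\}$ are orthonormal, their joint law is invariant under sign changes, and $\E|Z_m|\ge1/e$. Also, $\E\ww(X')=\E\sup_{f\in\F}\sum_mZ_mf(x_m)$. Jensen's inequality and Lemma~\ref{lem:bessel} give $\ww(x)/e\le\E\ww(X')\le\nuc(x)$. By Theorem~\ref{thm:nuc}, $\E\ww(X)\asymp\nuc(x)$.

On square-integrable random vectors $Y$ in $\R^n$, the functional $\tr[(\E YY^\top)^{1/2}]$ is a norm, and it is at most $(n\E|Y|^2)^{1/2}$. Its supremum over $Y=\Phi(X_1')$, with $\Phi$ admissible, is $\nuc(x)/\sqrt n$. Replacing $X_1'$ by $X_1$ changes it by $O(1)$, and centering changes it by at most $1$. After centering, the constraint $|\Phi|\le1$ may be dropped: subtract the value at the center of $\X$ and project onto the unit ball. Now use \eqref{eq:sym}.
\end{proof}

\begin{remark}
On the line, the rate $n^{-1/2}$ holds exactly when $\int\sqrt{F(1-F)}<\infty$, where $F$ is the distribution function \cite{BGM,BLmem}. The proposition is a counterpart of this criterion for laws on the square.
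\end{remark}

Our second example concerns a two-dimensional representation that may be chosen after seeing the data. Let $Z=(Z_1,\dots,Z_n)$ be an i.i.d.\ sample from a law $P$ on any measurable space, with empirical measure $P_n$. Let $\mathcal H$ be a countable class of measurable maps from that space into $\X$. Write $h_\#$ for the push-forward, and put
\[
W_n(h):=W_1(h_\#P_n,h_\#P),\qquad\mathcal R_n(\mathcal H):=\tfrac1n\,\E\,\ber{\{h(Z):h\in\mathcal H\}}.
\]
We need a stability estimate.

\begin{lemma}\label{lem:stab}
For $t,t'\in\X^n$, we have $|\ww(t)-\ww(t')|\lesssim\big(\sqrt n\sum_i|t_i-t_i'|\big)^{1/2}$.
\end{lemma}

\begin{proposition}
For all $P$, $\mathcal H$ and $n$ as above,
\[
\E\sup_{h\in\mathcal H}W_n(h)+n^{-1/2}\asymp\mathcal R_n(\mathcal H)+\sup_{h\in\mathcal H}\E W_n(h)+n^{-1/2}.
\]
\end{proposition}

\begin{proof}
Let $\mathsf W:=n\,\E\sup_hW_n(h)$. Desymmetrization for the two coordinates of $h$ gives $n\mathcal R_n(\mathcal H)\lesssim\mathsf W+\sqrt n$, and the lower bound follows. Symmetrization and Theorem~\ref{thm:chain} give
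\[
\mathsf W\lesssim n\mathcal R_n(\mathcal H)+\E\sup_h\ww(h(Z)).
\]
Let $Z'$ be an independent copy of $Z$. The functional $\ww$ is invariant under permutations, so we may apply Lemma~\ref{lem:stab} to an optimal matching of $h(Z)$ with $h(Z')$. Averaging over $Z'$ and using the triangle inequality for $W_1$ and Jensen's inequality, we get
\[
\E\sup_h\ww(h(Z))\le\sup_h\E\ww(h(Z))+C(\sqrt n\,\mathsf W)^{1/2}.
\]
The last term can be absorbed at the cost of $O(\sqrt n)$. Then \eqref{eq:sym} completes the proof.
\end{proof}

\begin{remark}
With the bound of \cite{Tal92,BL} for a single law, this gives $\E\sup_hW_n(h)\lesssim\mathcal R_n(\mathcal H)+\sqrt{\log(n+1)/n}$. As a special case, let $P$ be a law on the unit ball of a separable Hilbert space. Let $\mathcal H$ be a dense set of orthogonal projections onto $\R^2$, rescaled to take values in $\X$. Then $\mathcal R_n(\mathcal H)\lesssim n^{-1/2}$. So the supremum over projections commutes with the expectation, up to constant factors and an additive $O(n^{-1/2})$.
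\end{remark}

\appendix
\section{Auxiliary results and proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:trunc}}

Let $\mathsf M$ be the centered Hardy--Littlewood maximal operator. We use the classical inequality
\[
|\psi(x)-\psi(y)|\le C_0|x-y|\big(\mathsf M|\nabla\psi|(x)+\mathsf M|\nabla\psi|(y)\big),
\]
where $C_0$ depends only on $k$ \cite{AF,Haj}. It shows that $\psi$ is $\lambda$-Lipschitz on
\[
\Omega:=\{\mathsf M|\nabla\psi|\le\lambda/(2C_0),\ |\psi|\le\lambda h\}.
\]
Extend $\psi|_\Omega$ by McShane's formula and clip it to $[-\lambda h,\lambda h]$. Let $\hat\psi$ be the convolution of this extension with $\varphi_s$. The three uniform bounds are immediate. The extension agrees with $\psi$ on $\Omega$, and its gradient agrees with $\nabla\psi$ a.e.\ on $\Omega$.

Let $g:=|\nabla\psi|\mathbf 1\{|\nabla\psi|>\lambda/(4C_0)\}$. Hoeffding's inequality gives
\[
\lambda^{-1}\E g(y)+\mathbf P\{|\psi(y)|>\lambda h\}\le Ce^{-c\lambda^2/\sigma^2}\qquad\text{for a.e.\ }y.
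\]
Outside $\Omega$, either $\mathsf Mg>\lambda/(4C_0)$ or $|\psi|>\lambda h$. Let $\mathsf B_m$ be the ball of radius $2^ms$ around $x$. The proportion of $\mathsf B_0$ on which $\mathsf Mg>\lambda/(4C_0)$ is at most $C\lambda^{-1}\sum_{m\ge1}\avg{g}{\mathsf B_m}$. For radii up to $s$ this is the weak $(1,1)$ inequality for $g\mathbf 1_{\mathsf B_1}$. For larger radii it follows by comparison with the balls $\mathsf B_m$.

Since $g$ vanishes outside $[-1,2]^k$, the expected proportion $p$ of $\mathsf B_0$ lying outside $\Omega$ is at most $C\log(1/s)e^{-c\lambda^2/\sigma^2}$. By the Jensen, Cauchy--Schwarz and Khintchine inequalities,
\[
\E|\nabla u(x)|^2\le C\,\E\avg{\mathbf 1_{\Omega^c}(\lambda+|\nabla\psi|)^2}{\mathsf B_0}\le C\lambda^2\sqrt p .
\]
In the same way, $\E u(x)^2\le C\lambda^2h^2\sqrt p$. Adjusting $c$ and $C$ gives the claim.\qed

\subsection{Proof of Lemma~\ref{lem:dyadic}}

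Part (a) is the Cauchy--Schwarz inequality.

For (b), the squares $Q\subset R$ with $\rho_Q>\lambda^2$ lie in the maximal such squares, whose total area is at most $\min\{|R|,n_R/\lambda^2\}$. Since $H_Q=|Q|\sqrt{\rho_Q}$,
\[
\sum_{Q\subset R}z_QH_Q=\int_0^\infty\sum_{Q\subset R:\,\rho_Q>\lambda^2}z_Q|Q|\,d\lambda\le\kappa\int_0^\infty\min\{|R|,n_R/\lambda^2\}\,d\lambda=2\kappa H_R .
\]

For (c), let $\phi_m(x):=\min\{2^{-m-1},(2^{-m}-|x|)_+\}$. The gradients of these functions are supported on disjoint annuli. Let $Q_m(i)\in\D_m$ be the square containing $t_i$, and put
\[
\Phi_i(x):=\sum_{m=0}^ln_{Q_m(i)}^{-1/2}\,\phi_m(x-t_i).
\]
An open disc of radius $2^{-m}$ meets at most nine squares of $\D_m$. So $\sum_i|\nabla\Phi_i|^2\le9(l+1)$ a.e. As $\Phi$ vanishes outside $[-1,2]^2$, the map $\Phi/(5\sqrt{l+1})$ is admissible. Finally, $\sum_i\Phi_i(t_i)=\frac12\sum_{m\le l}H_m\ge\frac12(l+1)H_l$.\qed

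\subsection{Proof of Lemma~\ref{lem:blocks}}

(a) For a dyadic square $P$, orthogonality of the $d_j$ gives $\sum_{Q\subset P}\gamma_Q^2|Q|\le9\int_{3P}|\nabla\Phi|^2\lesssim|P|$. Here $Q$ runs over $\bigcup_j\Q_j$. By Lemma~\ref{lem:dyadic}(b), $\sum_{Q\in\Q^N}H_Q\gamma_Q^2\lesssim H_{l_N}$.

Next let $n_Q>0$, and let $Q'$ run over the children of $Q$. We have
\[
\sum_{Q'}|Q'|\big(\sqrt{\rho_{Q'}}-\sqrt{\rho_Q}\big)^2=2n_Q\Big(1-\sum_{Q'}H_{Q'}/H_Q\Big).
\]
A child with $\rho_{Q'}>4\rho_Q$ contributes at least $n_{Q'}/4$ to the left side. The remaining irregular children have density at most $4\rho_Q$ and fill a proportion $O(j^{-2})$ of $Q$. Hence
\[
H_Qp_Q\lesssim H_Q-\sum_{Q'}H_{Q'}+j^{-2}H_Q .
\]
The differences telescope over the generation, and $H_l$ is nonincreasing. So $\sum_{Q\in\Q^N}H_Q(p_Q+1/j)\lesssim H_{l_N}$. Multiply by $\sqrt{L_j}\asymp N^{39/2}$ and use Lemma~\ref{lem:dyadic}(c).

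(b) The first claim follows from \eqref{eq:pigeon}, Markov's inequality and Lemma~\ref{lem:dyadic}(c). For the second, let $\Psi(x):=\Phi(x)-V_{l_j}(x_Q)x$ and $s:=j^{-4}r_j$. On $Q$ we have
\[
\nabla\Psi=(\nabla\Phi-V_{l_j+B_j})+(V_{l_j+B_j}-V_{l_j}).
\]
At points whose distance from $Q^c$ is at least $s$, it follows that
\[
|\nabla\Psi*\varphi_s|\lesssim2^{-B_j}r_j\|\nabla\varphi_s\|_{L^1}+\beta_Qr_j\|\varphi_s\|_{L^2}\lesssim j^4(2^{-B_j}+\beta_Q)\lesssim j^{-4}.
\]
Since $\Psi$ is $2$-Lipschitz, its oscillation on $Q$ is $O(s+j^{-4}r_j)$.

(c) On the set where $|d_j|\le j^{-1/4}$, bound the $L^{4/3}$ average by the $L^2$ average. Its square is
\[
\tr\big(G_Q^{-1}\avg{\Sigma_j}{Q}\big)\le2\sqrt{\det\Gamma_Q}.
\]
On the complement, $|d_j|^{4/3}\le j^{1/6}|d_j|^2$. The eigenvalues of $\Gamma_Q$ lie in $[j^{-5/4},e_Q]$, so $\|G_Q^{-1/2}\|\le(j^{5/4}e_Q)^{1/4}$. This part is therefore at most $(j^{5/4}e_Q)^{1/4}j^{1/8}\gamma_Q^{3/2}\le j^{7/16}e_Q$.\qed

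\subsection{Proof of Lemma~\ref{lem:stab}}

Let $\mathsf d:=\sum_i|t_i-t_i'|$. For $m\ge0$, let $n_m$ be the number of indices with $2^{-m}<|t_i-t_i'|\le2^{1-m}$. Then $n_m\le\min\{n,2^m\mathsf d\}$. On these indices, the vectors $f(t)-f(t')$ with $f\in\F$ are bounded by $2^{1-m}$ in the uniform norm, and their uniform $\eta$-entropy is $O(\eta^{-2})$. Use Dudley's entropy bound, truncated at $\eta=\min\{2^{1-m},n_m^{-1/2}\}$. It shows that their Rademacher complexity is at most
\[
C\sqrt{n_m}\log\big(1+2^{1-m}\sqrt{n_m}\big)\lesssim2^{-m/2}n_m^{3/4}.
\]
Hence
\[
|\ww(t)-\ww(t')|\lesssim\sum_{m\ge0}\min\big\{2^{-m/2}n^{3/4},\,2^{m/4}\mathsf d^{3/4}\big\}\lesssim n^{1/4}\mathsf d^{1/2},
\]
as claimed.\qed

\end{document}
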